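# The Limiting Time-Scale of Deep Reservoir Computing Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background** The higher layers of an untrained deep Echo State Network (deepESN) are observed to develop slower dynamics than the lower ones. We ask whether this slowing continues indefinitely as layers are added.

**Methods** We study random stacks of $N$-unit layers that have the Echo State Property at every depth. The power spectrum of a high layer is related to a frequency-dependent product of random matrices, whose growth rate we compute for large $N$.

**Results** The slowing stops, at a point determined by the width. Under white-noise input, sufficiently high layers of a wide leaky tanh network oscillate with period $(c+o(1))\sqrt N$, for an explicit constant $c$. For linear units we also locate the transition: layer $L$ is low-pass with bandwidth of order $L^{-1/2}$ when $1\ll L\ll N$, and oscillates at the limiting frequency when $L\gg N$. In orthogonal reservoirs without leaky integration, the selected frequencies lie at an explicit distance of order $N^{-1/4}$ from $0$ and $\pi$.

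**Conclusions** The low-pass effect of layering is a transient. Very deep reservoirs of this kind are narrow band-pass filters, tuned by their width.

**Keywords** Reservoir Computing · Deep Echo State Networks · Multiple Time-Scales · Lyapunov Exponents · Random Matrices

## 1 Introduction

A main reason for stacking recurrent layers is to represent a signal at several time-scales. Reservoir Computing (RC) makes it possible to study this effect in isolation from learning, because the recurrent weights of an Echo State Network are drawn at random and never trained [13,14].

For deepESNs [7], Gallicchio and Micheli [6] gave a necessary condition and a sufficient condition for the Echo State Property (ESP). Their contraction coefficients increase along the stack even when all layers share the same hyper-parameters, and saturate when the units are leaky. As they point out, these coefficients are only upper bounds. The actual time-scales have been examined experimentally. In [8], ten linear layers of 100 units were found to emphasize progressively lower frequencies, and in [9] the filtering effect of successive layers was used to choose the depth. The Lyapunov analysis in [10] concerns stability along time, for a fixed stack. This leaves a natural question: *if layers are added indefinitely under the sufficient condition of [6], how slow does the top layer become?*

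The relevant mathematics concerns products of random matrices [5]. The exponents of real and complex Gaussian products are known to differ by a term of order $1/N$ [12,16]. Diffusion limits yield explicit exponents for real $2\times2$ products close to the identity [2], and exponents can depend singularly on small perturbations [3]. In feed-forward networks, finite-width effects appear when depth is comparable to width [11]. Related effects along the time axis of a linear recurrence are studied in [17]. We build on these ideas. To our knowledge, they have not been used to determine which frequency a deep reservoir selects.

The goal of this paper is to determine that frequency. The mechanism is as follows. Under a sinusoidal input, the state of a linear layer traces an ellipse, which degenerates to a segment at zero frequency. The gain of the next random layer fluctuates less on a round ellipse than on a segment, so its mean logarithm is larger, by a term of order $1/N$. Leaky integration, in turn, costs a term of order $\theta^2$ at frequency $\theta$. We solve this competition exactly on the scale $\theta\sim N^{-1/2}$, and prove that its outcome governs the non-linear network.

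Section 2 introduces the model. Section 3 proves that depth selects frequencies and computes them. Section 4 locates the depth at which slowing ends, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Random Deep Echo State Networks

We consider the model of [6] without biases, with $N$ units per layer and a scalar input. We denote by:

- $x^{(l)}(t)\in\mathbb R^N$ the state of layer $l\ge1$ at time $t\in\mathbb Z$;
- $W_l$ and $V_l$ its $N\times N$ recurrent and incoming weight matrices;
- $a\in(0,1]$ the leaking rate;
- $u(t)$ a bounded i.i.d. input with mean $0$ and variance $1$;
- $r>0$ the input scaling, drawn from an arbitrary probability density.

The input, the scaling and the weights are independent. With $x^{(0)}(t)=r\,u(t)e_1$, the dynamics are

$$x^{(l)}(t)=(1-a)x^{(l)}(t-1)+a\tanh\big(V_lx^{(l-1)}(t)+W_lx^{(l)}(t-1)\big).\tag{1}$$

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\operatorname{tr}=N^{-1}\operatorname{Tr}$ for the normalized trace. Frequencies belong to the circle $\mathbb T$, identified with $(-\pi,\pi]$. Positive constants $c,C$ may change from line to line.

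**Assumption A** The pairs $(W_l,V_l)$ are independent copies of a pair $(W,V)$ with $\|W\|\le\omega$, $\|V\|\le v$ and $\omega+v<1$. The matrix $V$ is invertible, with $\mathbb E\log\|V^{-1}\|<\infty$. For every orthogonal $O$, the pair $(W,VO)$ has the same law as $(W,V)$.

This assumption is in force throughout. It bounds every contraction coefficient of [6, Lemma 3] by $1-a+a(\omega+v)<1$, so the ESP holds at all depths. For fixed weights and $r$, each layer is therefore a stationary process.

**Definition 1 (Spectrum of a layer)** The spectrum of layer $L$ is the probability measure $\nu_L$ on $\mathbb T$ determined by

$$\int e^{it\theta}\,d\nu_L(\theta)=\frac{\mathbb E_u\langle x^{(L)}(t),x^{(L)}(0)\rangle}{\mathbb E_u\|x^{(L)}(0)\|^2}=:\rho_L(t),$$

where $\mathbb E_u$ averages over the input only.

Linearized at the zero state, layer $l$ has transfer matrix

$$A_l(\theta)=a\big(I-e^{-i\theta}[(1-a)I+aW_l]\big)^{-1}V_l .\tag{2}$$

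It satisfies $\|A_l\|\le v/(1-\omega)<1$ and $\|A_lx\|\ge(a/2)\|V_lx\|$. We write $A$ for a generic copy and $A_{L,l}=A_L\cdots A_{l+1}$.

When $N\to\infty$, we keep $a,\omega,v$ fixed and add the following assumption.

**Assumption B** There are constants $v_0,g,\delta>0$ such that $\operatorname{tr}V^TV\ge v_0$ and, in probability,

$$\frac{\operatorname{tr}\big[V^T(W^T)^jW^kV\big]}{\operatorname{tr}V^TV}\to g^{2k}\mathbf 1_{j=k}\quad(j,k\ge0),\qquad \delta_N:=\frac{\operatorname{tr}\big[(A(0)^TA(0))^2\big]}{\big(\operatorname{tr}A(0)^TA(0)\big)^2}-1\to\delta .$$

*Remark 1* Two standard initializations satisfy these assumptions.

(a) *Orthogonal reservoirs.* Here $W/\omega$ and $V/v$ are independent Haar orthogonal matrices. Then $g=\omega$ and $\delta=2\omega^2/(1-\omega^2)$ (see Appendix C).

(b) *Gaussian reservoirs.* Here $W$ and $V$ are independent matrices of centered i.i.d. Gaussian entries, rescaled to norms $\omega$ and $v$. We redraw $V$ on the event $\operatorname{tr}V^TV<v^2/5$, whose probability tends to zero. Convergence to free circular elements [15] gives $g=\omega/2$ and $\delta=(1-g^2)^{-2}$.

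## 3 Analysis of Frequency Selection

### 3.1 Concentration of the Spectrum

By the Furstenberg–Kesten theorem [5], for each $\theta$, almost surely,

$$\gamma(\theta):=\inf_L\frac1L\mathbb E\log\|A_{L,0}(\theta)\|=\lim_{L\to\infty}\frac1L\log\|A_{L,0}(\theta)\|.\tag{3}$$

The function $\gamma$ is finite and even. It is upper semicontinuous, being an infimum of continuous functions.

**Definition 2 (Selected frequencies)** We denote by $\gamma_*$ the maximum of $\gamma$, and by $\Theta_N$ the set on which it is attained.

We will also use the bound

$$\mathbb P\big(\|A_{L,0}(\theta)e_1\|\le t\|A_{L,0}(\theta)\|\big)\le C_Nt .\tag{4}$$

To see it, use rotation invariance to replace $e_1$ by an independent uniform real unit vector $p$. Then $\|A_{L,0}p\|\ge\|A_{L,0}\|\,|\langle y,p\rangle|$, where $y$ is a top right singular vector, and the real or the imaginary part of $y$ has norm at least $1/\sqrt2$. It follows from (4) that $L^{-1}\log\|A_{L,0}(\theta)e_1\|\to\gamma(\theta)$, both almost surely and in expectation.

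Although $\gamma$ is defined by linearization, it governs the non-linear network without any smallness condition on the input.

**Theorem 1 (Frequency selection in a tanh deepESN)** *For every $N$ and every closed set $K\subset\mathbb T$ disjoint from $\Theta_N$, there is $c>0$ such that*

$$\mathbb P\big(\nu_L(K)\le e^{-cL}\big)\to1\qquad\text{as }L\to\infty .$$

The proof is given in Appendix A.

### 3.2 The Effect of One Layer

To find $\Theta_N$, we follow the shape of the ellipse traced by $\operatorname{Re}(e^{it\theta}x)$, for $x\in\mathbb C^N\setminus\{0\}$.

**Definition 3 (Roundness)** Let $z(x)=|x^Tx|^2/\|x\|^4$. The roundness of $x$ is $\chi(x)=1-z(x)$. It equals $0$ for a segment and $1$ for a circle.

Up to a phase and a real orthogonal transformation, a unit vector equals

$$\sqrt{(1+s)/2}\;e_1+i\sqrt{(1-s)/2}\;e_2,\qquad s=\sqrt z .\tag{5}$$

Hence $\chi_l=\chi(A_{l,0}(\theta)e_1)$ is a Markov chain on $[0,1]$. To describe one step, put

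$$h=\operatorname{tr}A^*A,\qquad \kappa=\frac{\operatorname{tr}A^TA}{h},\qquad H=\frac{A^*A}{h}-I,\qquad G=\frac{A^TA}{h}-\kappa I .$$

Let $y$ be the image of (5) under an independent Haar orthogonal matrix, and set $\xi=y^*Hy$ and $\zeta=y^TGy$. Then

$$\|Ay\|^2=h(1+\xi),\qquad z':=z(Ay)=\frac{|\kappa s+\zeta|^2}{(1+\xi)^2}.\tag{6}$$

For the rest of Sections 3 and 4 we adopt Assumption B. Then $h$ is bounded below, and $h,\kappa,H,G$ and each of their $\theta$-derivatives are bounded uniformly in $N$ and in the weights.

**Lemma 1 (One-step moments)** *Conditionally on $A$, we have $\mathbb E\xi=\mathbb E\zeta=0$. For each fixed $m$ and large $N$, both variables are $O(N^{-1/2})$ in $L^m$, and $(1+\xi)^{-1}$ is bounded in $L^m$. Up to errors $O(N^{-2})$, uniform in $\theta$, $z$ and the weights,*

$$\begin{aligned}
\mathbb E\xi^2&=\tfrac1N(\operatorname{tr}H^2+z\operatorname{tr}HH^T),&\mathbb E\xi\zeta&=\tfrac{2s}N\operatorname{tr}HG,\\
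\mathbb E|\zeta|^2&=\tfrac2N\operatorname{tr}GG^*,&\mathbb E\zeta^2&=\tfrac{2z}N\operatorname{tr}G^2,
\end{aligned}\tag{7}$$

$$\mathbb E\log(1+\xi)=-\tfrac12\mathbb E\xi^2,\qquad \mathbb Ez'=|\kappa|^2z(1+3\mathbb E\xi^2)-4s\operatorname{Re}(\bar\kappa\,\mathbb E\xi\zeta)+\mathbb E|\zeta|^2 .\tag{8}$$

The proof is given in Appendix B. At $\theta=0$ we have $\kappa=1$, and $H=G$ is real and symmetric. Thus each of the five traces in (7) equals $\delta_N+O(|\theta|)$.

**Lemma 2 (Expansion of the exponent)** *For every $\theta$ the chain has a stationary law $\pi_\theta$ such that, with $\bar z(\theta)=\int(1-\chi)\,d\pi_\theta$,*

$$2\gamma(\theta)=\mathbb E\log h-\frac{\mathbb E\operatorname{tr}H^2+\bar z(\theta)\,\mathbb E\operatorname{tr}HH^T}{2N}+O(N^{-2}),\tag{9}$$

*uniformly in $\theta$. Moreover, $\bar z(0)=1$.*

*Proof* The chain is Feller, so any limit point $\pi_\theta$ of the Cesàro averages of the laws of $\chi_l$ is stationary. For $\theta=0$ the chain stays at $0$. By (6), the mean increment of $\log\|A_{l,0}e_1\|^2$ from state $\chi$ is $\mathbb E\log h+\mathbb E\log(1+\xi)$. This is continuous in $\chi$ by dominated convergence, so its $\pi_\theta$-average is $2\gamma(\theta)$. Now apply Lemma 1. □

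We next compute the limits of $h$ and $\kappa$. Define

$$b=\frac{1-a}{a^2(1-g^2)},\qquad \sigma=\frac{g}{a(1-g^2)},\qquad w=\frac{a}{e^{i\theta}-1+a}.$$

Then $|w|\le1$ and $A=e^{i\theta}w\sum_{k\ge0}w^kW^kV$. Applying Assumption B term by term shows that $h/\operatorname{tr}V^TV\to|w|^2/(1-g^2|w|^2)$ and $|\kappa|\to(1-g^2|w|^2)/|1-g^2w^2|$. Therefore

$$\log\frac{h(\theta)}{h(0)}\to-\log\big(1+2b(1-\cos\theta)\big),\tag{10}$$

$$1-|\kappa(\theta)|^2\to\frac{4g^2(\operatorname{Im}w)^2}{|1-g^2w^2|^2}=4\sigma^2\theta^2+O(\theta^4).\tag{11}$$

The series and their derivatives are geometrically dominated, so the $C^2(\mathbb T)$ norms of the errors tend to zero in mean. All these functions are even and vanish at $0$. The errors in (10) and (11) are thus at most $\theta^2$ times a random quantity that does not depend on $\theta$ and tends to zero in mean.

The limiting mean roundness will be given by the function

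$$U(\beta)=\frac{\int_1^\infty y^{-2}e^{-\beta y^2}dy}{\int_1^\infty e^{-\beta y^2}dy}\quad(\beta>0),\qquad U(0)=0 .\tag{12}$$

**Lemma 3 (Concavity)** *The function $U$ is continuous and strictly concave, and $U'$ decreases from $+\infty$ to $0$.*

*Proof* Let $Z(\beta)=\int_1^\infty e^{-\beta(y^2-1)}dy$. Let $m_k^*$ be the $k$-th moment of $y^{-2}$ under the density $e^{-\beta(y^2-1)}/Z$ on $[1,\infty)$. Integration by parts gives

$$(2k-1)m_k^*+2\beta m_{k-1}^*=1/Z\qquad(k\ge1).\tag{13}$$

In particular, $U=1/Z-2\beta$. Moreover,

$$Z(\beta)=\int_0^\infty\frac{e^{-\beta t}}{2\sqrt{1+t}}\,dt=\frac1{2\sqrt\pi}\int_0^\infty\frac{e^{-t}}{\sqrt t\,(\beta+t)}\,dt .$$

The Cauchy–Schwarz inequality applied to the last integral gives $2(Z')^2<ZZ''$, that is, $(1/Z)''<0$. Finally, $U(\beta)\sim2\sqrt{\beta/\pi}$ as $\beta\to0$, and $0\le U\le1$. □

**Lemma 4 (Diffusion limit of the roundness)** *Let $N\to\infty$ and $\sqrt N\theta\to\tau\in\mathbb R$. Put $\beta=2\sigma^2\tau^2/\delta$ and*

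$$\mathcal L\psi=2\chi^2(1-\chi)\psi''+\big[\chi(1-3\chi)+2\beta(1-\chi)\big]\psi' .$$

*(a) For every polynomial $\psi$, one step $\chi\mapsto\chi'$ of the chain satisfies $N\,\mathbb E[\psi(\chi')-\psi(\chi)]\to\delta\,\mathcal L\psi(\chi)$, uniformly in $\chi$.*

*(b) If a probability measure $\pi$ on $[0,1]$ satisfies $\int\mathcal L\psi\,d\pi=0$ for all polynomials $\psi$, then its mean is $U(\beta)$.*

*Proof* (a) By (11), $N\,\mathbb E(1-|\kappa|^2)\to2\delta\beta$. Equations (7) and (8) then give

$$N\,\mathbb E(z'-z)\to\delta\big[-2\beta z+3z(1+z)-8z+2\big]=-\delta\big[\chi(1-3\chi)+2\beta(1-\chi)\big].$$

By (6), $z'-z=2s\operatorname{Re}\zeta-2z\xi+O(1/N)$ in every $L^m$. Hence $\mathbb E|z'-z|^3=O(N^{-3/2})$ and

$$N\,\mathbb E(z'-z)^2\to\delta\big[4z(1+z)-16z^2+4z^2(1+z)\big]=4\delta\chi^2(1-\chi).$$

Taylor's formula proves (a).

(b) Let $m_k$ be the moments of $\pi$. We have

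$$k^{-1}\mathcal L\chi^k=(2k-1)\chi^k+2\beta\chi^{k-1}-(2k+1)\chi^{k+1}-2\beta\chi^k .$$

Thus $J=(2k-1)m_k+2\beta m_{k-1}$ does not depend on $k\ge1$.

Suppose $\beta>0$. By (13), the numbers $\Delta_k=m_k-JZm_k^*$ satisfy $(2k-1)\Delta_k=-2\beta\Delta_{k-1}$, so they decay faster than any geometric sequence. They are the moments of a signed measure on $[0,1]$, whose Cauchy transform therefore extends holomorphically to $\mathbb C\setminus\{0\}$. By Stieltjes inversion this measure is supported at $0$. Hence $\Delta_1=0$, and the recursion gives $\Delta_0=0$. It follows that $JZ=1$ and $m_1=m_1^*=U(\beta)$.

If $\beta=0$, the identities $m_k=J/(2k-1)$ show that $\chi\,\pi(d\chi)=(J/2)\chi^{-1/2}d\chi$. Since $\pi$ has finite mass, $J=0$, and so $m_1=0$. □

### 3.3 The Selected Frequency

We can now state the main result.

**Theorem 2 (Square-root law for leaky reservoirs)** *Let $a<1$, and define $\beta_*>0$ and $\tau_*>0$ by*

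$$U'(\beta_*)=\frac{(1-a)(1-g^2)}{g^2},\qquad \tau_*=\frac{a(1-g^2)}{g}\sqrt{\frac{\delta\beta_*}{2}} .\tag{14}$$

*As $N\to\infty$, locally uniformly in $\tau$,*

$$2N\big[\gamma(\tau/\sqrt N)-\gamma(0)\big]\to F(\tau):=\frac\delta2\,U\!\Big(\frac{2\sigma^2\tau^2}{\delta}\Big)-b\tau^2,\tag{15}$$

*and*

$$\sup_{\theta\in\Theta_N}\big|\sqrt N\,|\theta|-\tau_*\big|\to0 .\tag{16}$$

*Consequently, for every $t\in\mathbb R$, every $\varepsilon>0$ and all sufficiently large $N$, the tanh network (1) satisfies*

$$\lim_{L\to\infty}\mathbb P\Big(\big|\rho_L(\lfloor t\sqrt N\rfloor)-\cos(\tau_*t)\big|>\varepsilon\Big)=0 .\tag{17}$$

*Proof* Let $\sqrt N\theta\to\tau$. By stationarity and Lemma 4(a), every limit point of $\pi_\theta$ satisfies the hypothesis of Lemma 4(b). Hence $\bar z(\theta)\to1-U(\beta)$. Subtracting (9) at $0$ from (9) at $\theta$, and using (10), gives (15).

By (9) and (10), for large $N$ we also have $\gamma(\theta)-\gamma(0)\le-c\theta^2+C/N$ on all of $\mathbb T$. Thus $\sqrt N\,\Theta_N$ is bounded. In terms of $\beta$,

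$$F=\frac\delta2\Big[U(\beta)-\frac{b}{\sigma^2}\beta\Big],\qquad \frac b{\sigma^2}=\frac{(1-a)(1-g^2)}{g^2}.$$

By Lemma 3, equation (14) has a unique solution, and $F$ is maximized exactly at $\pm\tau_*$. This proves (16). Theorem 1 then gives (17). □

*Remark 2* Equation (17) describes a true oscillation: at a lag close to $\pi\sqrt N/\tau_*$, the state is almost perfectly anti-correlated with itself. For Gaussian reservoirs with the values $a=0.5$ and $\omega=0.9$ used in [6], and any $v<0.1$, equation (14) gives $\tau_*\approx0.17$. The period is then about $37\sqrt N$.

When $a=1$ we have $b=0$, and $F$ has no maximizer. The selection is then decided by smaller terms, which we compute for orthogonal reservoirs.

**Theorem 3 (Fourth-root law without leaky integration)** *Consider orthogonal reservoirs with $a=1$. The set $\Theta_N$ is invariant under $\theta\mapsto-\theta$ and $\theta\mapsto\theta+\pi$. For any choice of $\theta_N\in\Theta_N\cap[0,\pi/2]$,*

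$$N\theta_N^4\to\frac{(1-\omega^2)^3}{4(1+\omega^2)} .$$

The proof is given in Appendix C. By Theorem 1, the spectra of the high tanh layers concentrate near these frequencies and their symmetric images.

## 4 On the Depth at Which Slowing Ends

In Theorem 2 the depth tends to infinity before the width. For the linear deepESN of [8], both can grow together.

**Theorem 4 (Transition at depth comparable to width)** *Let $a<1$, and replace $\tanh$ by the identity in (1). Let $N\to\infty$ and $L=L(N)\to\infty$. The following limits hold weakly, in probability.*

*(a) If $L/N\to0$, the law of $\sqrt L\,\theta$ under $\nu_L$ tends to the centered Gaussian law of variance $1/(2b)$.*

*(b) If $L/N\to\infty$, the law of $\sqrt N\,\theta$ under $\nu_L$ tends to the uniform law on the two points $\pm\tau_*$.*

The proof is given in Appendix D.

In both regimes, the typical frequency is of order $\min(L,N)^{-1/2}$. Part (a) is consistent with the progressive filtering observed in [8], where $L/N\le0.1$. Part (b) shows that this trend cannot be extrapolated. Once depth greatly exceeds width, further layers leave the peak at $\tau_*/\sqrt N$, and substantially slower components carry a vanishing fraction of the power.

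## 5 Conclusions

We have determined how slow the layers of a random contractive deepESN ultimately become. With leaky integration they approach an oscillation of period asymptotic to $2\pi\sqrt N/\tau_*$, where $\tau_*$ depends on the weight distribution only through $g$ and $\delta$. Doubling this period at fixed hyper-parameters requires four times as many units per layer, and cannot be achieved by adding layers.

The results concern normalized spectra, since the amplitude itself decays along a contractive stack. They do not bound the delay at which past inputs can be recovered. The proofs use zero biases and rotation-invariant inter-layer weights. Removing these restrictions, extending Theorem 4 to tanh units, and describing the regime in which $L/N$ stays constant remain open.

## A Proof of Theorem 1

For a nonempty closed set $K\subset\mathbb T$, write $\gamma_K=\max_K\gamma$. Constants in this appendix may depend on $N$ and on the weights.

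**Step 1: a uniform bound on products.** For every $\varepsilon>0$, almost surely,

$$\sup_{\theta\in K}\|A_{L,l}(\theta)\|\le Ce^{\varepsilon L+(L-l)\gamma_K}\qquad(0\le l\le L).\tag{18}$$

Indeed, fix $\theta_0\in K$. By (3) and dominated convergence, there are an integer $n$ and a neighborhood $I$ of $\theta_0$ such that $Y=\sup_I\log\|A_{n,0}\|$ satisfies $\mathbb EY<n(\gamma_K+\varepsilon/2)$. Divide the layers into consecutive blocks of length $n$. By the strong law, the sum of the copies of $Y$ over the blocks contained in $(l,L]$ is $(L-l)\mathbb EY/n+o(L)$, uniformly in $l$. The remaining factors have norm at most $1$. A finite cover of $K$ gives (18).

**Step 2: complex input scalings.** Choose $\eta\in(0,\pi/4)$ so that $\lambda=\cos^{-2}\eta$ satisfies $\lambda(v+\omega)<1$. On the strip $|\operatorname{Im}s|\le\eta$ we have $|\tanh's|\le\lambda$ and $|\tanh s-s|\le C|s|^3$. Fix $R>0$, and let $r$ range over

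$$D=\{r\in\mathbb C:\ |\operatorname{Re}r|<R+1,\ |\operatorname{Im}r|<\eta/\|u\|_\infty\}.$$

Consider the set of bounded sequences in $\mathbb C^N$ whose imaginary parts have norm at most $\eta$ at every time. If $x^{(l-1)}$ belongs to this set, the right side of (1) maps the set into itself and is a contraction in the supremum norm. By iteration, every $x^{(l)}$ extends holomorphically to $r\in D$.

For a stationary process, let $|x|_p$ be the $L^p$ norm of $\|x(0)\|$ with respect to the input. Equation (1) and stationarity give

$$|x^{(l)}|_p\le\varrho\,|x^{(l-1)}|_p\quad(p=2,\infty),\qquad \varrho=\frac{\lambda v}{1-\lambda\omega}<1 .$$

Separating the linear part of $\tanh$, and regarding $A_l$ as a filter, we obtain

$$x^{(l)}=A_lx^{(l-1)}+n^{(l)},\qquad |n^{(l)}|_2\le C|r|^2\varrho^{2l}|x^{(l-1)}|_2 .$$

Let $\Pi_K$ be the spectral projection of the time shift onto $K$. Iterating the last identity and using (18), we get, uniformly on $D$,

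$$|\Pi_Kx^{(L)}|_2\le Ce^{\varepsilon L}\Big(e^{L\gamma_K}+\sum_{l=1}^Le^{(L-l)\gamma_K}\varrho^{2l}|x^{(l-1)}|_2\Big).$$

Put $\alpha_K=\limsup_L L^{-1}\log\sup_D|\Pi_Kx^{(L)}|_2$, which is negative. Since $\varepsilon$ is arbitrary, $\alpha_K\le\max(\gamma_K,\alpha_{\mathbb T}+2\log\varrho)$. Taking $K=\mathbb T$ forces $\alpha_{\mathbb T}\le\gamma_*$. For $K$ disjoint from $\Theta_N$, it follows that

$$\alpha_K\le\max(\gamma_K,\gamma_*+2\log\varrho)<\gamma_* .\tag{19}$$

**Step 3: the linear response.** Write $A_{L,0}(\theta)e_1=\sum_{t\ge0}y_L(t)e^{-it\theta}$. The derivative of $x^{(L)}$ at $r=0$ has squared norm $\sum_t\|y_L(t)\|^2$.

Applying (4) at one point of $\Theta_N$ gives $\sum_t\|y_L(t)\|\ge e^{\gamma_*L-o(L)}$ almost surely. As functions of $e^{-i\theta}$, the matrices (2) are holomorphic and uniformly bounded on a fixed disc of radius greater than $1$. Hence $\|y_L(t)\|\le C^Le^{-ct}$, and the terms with $t>mL$ are negligible when the constant $m$ is large. By Cauchy–Schwarz,

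$$\big|\partial_rx^{(L)}|_{r=0}\big|_2\ge e^{\gamma_*L-o(L)} .\tag{20}$$

**Step 4: from the linear response to arbitrary scalings.** Fix weights for which the preceding bounds hold. Since $x^{(L)}$ vanishes at $r=0$, the function

$$f_L(r)=L^{-1}\log|x^{(L)}/r|_2-\gamma_*$$

is subharmonic on $D$. Step 2 and the maximum principle give $\sup_Df_L\le o(1)$, while (20) gives $f_L(0)\ge-o(1)$.

Take a small circle centered at $0$. By the sub-mean value inequality, its arc with arguments in $[\pi/4,3\pi/4]$ contains a point $r_L$ with $f_L(r_L)\ge-o(1)$. Choose a rectangle in the upper half-plane that contains this arc, has closure in $D$, and has $[0,R]$ in the interior of its base. Its harmonic measure from $r_L$ dominates a fixed multiple of Lebesgue measure on $[0,R]$. The Poisson inequality therefore yields $\int_0^R\max(-f_L,0)\,dr\to0$.

Since $R$ is arbitrary, and $r$ has a density and is independent of the weights, $L^{-1}\log|x^{(L)}|_2\to\gamma_*$ in probability. Together with (19) and $\nu_L(K)=|\Pi_Kx^{(L)}|_2^2/|x^{(L)}|_2^2$, this proves the theorem. □

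## B Proof of Lemma 1

We use the orthogonal Weingarten formula [1]. For a Haar orthogonal matrix $O$,

$$\mathbb E\prod_{k=1}^{2m}O_{i_kj_k}=\sum_{P,Q}\operatorname{Wg}(P,Q),\qquad \operatorname{Wg}(P,Q)=N^{-m}\big(\mathbf 1_{P=Q}+O_m(1/N)\big).$$

Here $P$ ranges over the pairings of $\{1,\dots,2m\}$ that join equal row indices, and $Q$ over those that join equal column indices. The leading terms with $P=Q$ form Wick's formula for Gaussian entries of variance $1/N$.

The variables $\xi,\zeta,\bar\zeta$ are linear combinations, with bounded coefficients, of entries $(O^TXO)_{jk}$ with $j,k\le2$, where $X$ is bounded and traceless. In a mixed moment of order $m$, summation over the row indices produces a product of unnormalized traces, each of size $O(N)$. Traces of a single matrix vanish, so a nonzero term contains at most $\lfloor m/2\rfloor$ traces. The moment is therefore zero for $m=1$, and $O(N^{-\lceil m/2\rceil})$ in general. This gives the $L^m$ bounds, and shows that all mixed moments of order at least three are $O(N^{-2})$.

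For $m=2$, the difference from the Gaussian value is $O(N^{-2})$. Wick's formula with $\mathbb Eyy^*=I/N$ and $\mathbb Eyy^T=sI/N$ gives (7).

Since $V$ is real, $1+\xi\ge c\|Vy\|^2\ge(c/2)\|VOe_1\|^2$. The bounds $\|V\|\le v$ and $\operatorname{tr}V^TV\ge v_0$ imply that a fixed fraction of the singular values of $V$ exceed a fixed positive number. Thus $1+\xi$ dominates a constant multiple of a $\operatorname{Beta}(n/2,(N-n)/2)$ variable with $cN\le n<N$. Each fixed negative moment of this variable is bounded for large $N$.

Finally, expand $\log(1+\xi)$ and the factor $(1+\xi)^{-2}$ in (6) to third order. The remainders are at most $C\xi^4\big(1+(1+\xi)^{-6}\big)$, so by Hölder's inequality they contribute $O(N^{-2})$. The terms of degree at most two in $\xi,\zeta,\bar\zeta$ give (8). □

## C Proof of Theorem 3

The symmetries follow because $\gamma$ is even, and because replacing $W$ by $-W$ preserves the law and turns $A(\theta)$ into $A(\theta+\pi)$. We may therefore restrict to $\theta\in[0,\pi/2]$.

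Write $W=\omega O$. For $1\le n\le N/4$, it is known [4] that

$$\mathbb E\operatorname{Tr}O^n=\mathbf 1_{n\text{ even}},\qquad \mathbb E(\operatorname{Tr}O^n)^2=n+\mathbf 1_{n\text{ even}}.$$

By the Poisson kernel expansion, $A^*A$ is orthogonally conjugate to

$$\frac{v^2}{1-\omega^2}\sum_{n\in\mathbb Z}\omega^{|n|}e^{-in\theta}O^n .$$

In the normalized trace of this series, and in that of its square, the terms with $n\neq0$ contribute $O(1/N)$ in $L^2$. Those with $|n|>N/4$ are exponentially small. Since $h$ is bounded above and below, we obtain, uniformly in $\theta$,

$$\mathbb E\log h=\log\frac{v^2}{1-\omega^2}+\frac2N\sum_{j\ge1}\omega^{2j}\cos2j\theta+O(N^{-2}),$$

$$\mathbb E\big|\operatorname{tr}H^2-\delta\big|=O(1/N),\qquad \delta=\sum_{n\ne0}\omega^{2|n|}=\frac{2\omega^2}{1-\omega^2}.$$

Substitution in (9) gives $2N\gamma(\theta)=c_N-E_N(\theta)$, where $c_N$ does not depend on $\theta$ and

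$$E_N(\theta)=2\sum_{j\ge1}\omega^{2j}(1-\cos2j\theta)+\tfrac12\bar z(\theta)\,\mathbb E\operatorname{tr}HH^T+O(1/N).$$

The first term is at least $c\theta^2$, and equals $B\theta^2+O(\theta^4)$ with $B=4\omega^2(1+\omega^2)/(1-\omega^2)^3$. To estimate the second term, average (8) over the weights and the stationary law:

$$\bar z(\theta)\big[\mathbb E(1-|\kappa|^2)+O(1/N)\big]=\frac2N\mathbb E\operatorname{tr}GG^*+O(N^{-2}).\tag{21}$$

By (11), $c\theta^2\le\mathbb E(1-|\kappa|^2)\le C\theta^2$ on $[0,\pi/2]$ for large $N$. Write $\theta=\tau_NN^{-1/4}$ and distinguish three cases.

- If $\tau_N\to\infty$, then (21) gives $\bar z\le C/(N\theta^2)$. Hence $\sqrt NE_N\ge c\tau_N^2-C\tau_N^{-2}-o(1)\to\infty$.
- If $\tau_N\to0$, then $\mathbb E\operatorname{tr}GG^*$ and $\mathbb E\operatorname{tr}HH^T$ tend to $\delta$. By (21), $\sqrt N\bar z\ge c/(\tau_N^2+N^{-1/2})$, so again $\sqrt NE_N\to\infty$.
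- If $\tau_N\to\tau\in(0,\infty)$, then (11) and (21) give $\sqrt N\bar z\to\delta/(2\sigma^2\tau^2)=(1-\omega^2)/\tau^2$. Hence $\sqrt NE_N\to B\tau^2+\omega^2/\tau^2$.

Every sequence of minimizers of $E_N$ therefore satisfies $\tau_N^4\to\omega^2/B$, which is the stated limit. □

## D Proof of Theorem 4

For linear units, $\nu_L$ has density proportional to $\|A_{L,0}(\theta)e_1\|^2$. Replace each $V_l$ by $V_lO_l$, with independent Haar matrices $O_l$. This changes neither the law of the network nor the traces $h_l$. Let $\mathcal G$ be generated by the weights before this replacement. By (6),

$$\frac{\|A_{L,0}(\theta)e_1\|^2}{\prod_lh_l(0)}=e^{L\phi(\theta)}M(\theta),\qquad \phi=\frac1L\sum_{l=1}^L\log\frac{h_l(\theta)}{h_l(0)},\qquad M=\prod_{l=1}^L(1+\xi_l).$$

By (10), uniformly in $\theta$,

$$\phi(\theta)=-\log\big(1+2b(1-\cos\theta)\big)+o_P(1)\,\theta^2,$$

where $o_P(1)$ tends to zero in probability. In particular, the $\mathcal G$-measurable event that $\phi(\theta)\le-c\theta^2$ on $\mathbb T$ has probability tending to one. Lemma 1 and successive conditioning give

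$$\mathbb E[M\mid\mathcal G]=1,\qquad \mathbb E[M^2\mid\mathcal G]\le(1+C/N)^L .$$

**Case (a).** Here $\mathbb E[\,|M-1|\mid\mathcal G]\to0$ uniformly. Thus $\nu_L$ is within $o_P(1)$, in total variation, of the law with density proportional to $e^{L\phi}$. Substituting $\theta=t/\sqrt L$ and using dominated convergence gives the density proportional to $e^{-bt^2}$.

**Case (b).** Put $n=L/N\to\infty$ and

$$f(\tau)=n^{-1}\log\big(e^{L\phi}M\big)(\tau/\sqrt N).$$

The law of $\tau=\sqrt N\theta$ has density proportional to $e^{nf}$.

*Pointwise limit.* Fix a real $\tau$ and a polynomial $\psi$. Decompose $\psi(\chi_L)-\psi(\chi_0)$ into conditional means and martingale differences. The latter have variance $O(1/N)$. Lemma 4(a) then gives

$$\frac1L\sum_{l<L}\mathcal L\psi(\chi_l)=O_P(n^{-1/2})+o(1).$$

By compactness of the set of probability measures on $[0,1]$ and Lemma 4(b), $L^{-1}\sum_{l<L}\chi_l\to U(\beta)$ in probability. Given the preceding layers, $\log(1+\xi_l)$ has mean $-\delta(2-\chi_{l-1})/(2N)+o(1/N)$ and variance $O(1/N)$. Hence

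$$f(\tau)\to F_0(\tau):=F(\tau)-\delta\quad\text{in probability}.$$

By Fubini's theorem, in any bounded interval the set where $|f-F_0|>\varepsilon$ has length $o_P(1)$.

*Uniform upper bound.* For small complex $\theta$, keep the definition $h_l=\operatorname{tr}A_l^*A_l$. This function is smooth and is even on the real axis, so

$$\log\frac{h_l(\theta)}{h_l(0)}=d_l\operatorname{Im}\theta+O(|\theta|^2)$$

for some real, $\mathcal G$-measurable $d_l$. Extend $f$ to complex $\tau=\sqrt N\theta$ by

$$nf(\tau)=\log\|A_{L,0}(\theta)e_1\|^2-\sum_l\big(\log h_l(0)+d_l\operatorname{Im}\theta\big).$$

Both $f$ and $e^{nf}$ are subharmonic. Averaging over the $O_l$ gives $\mathbb Ee^{nf(\tau)}\le e^{Cn|\tau|^2}$. For fixed $R$, the sub-mean value inequality and Markov's inequality therefore give $f\le C_R$ on $|\tau|\le R+1$, with probability tending to one.

Fix a small $\varepsilon>0$, and choose $d\in(0,1)$ such that $F_0\le F_0(\tau_0)+\varepsilon$ on $[\tau_0-d,\tau_0+d]$ for every $\tau_0\in[-R,R]$. On this interval, $f\le F_0(\tau_0)+2\varepsilon$ outside a set of length $o_P(1)$. Apply the Poisson inequality in the two half-discs having this interval as diameter, and average over the circle $|\tau-\tau_0|=\varepsilon d$. The curved parts of the boundaries have harmonic measure $O(\varepsilon)$. The averaged harmonic measure of the exceptional set tends to zero with its length. The sub-mean value inequality now gives $f(\tau_0)\le F_0(\tau_0)+O(\varepsilon)+o_P(1)$, uniformly in $\tau_0$. Thus

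$$\sup_{[-R,R]}(f-F_0)\le o_P(1).\tag{22}$$

*Conclusion.* By the pointwise limit, for every $\varepsilon>0$ we have $\int e^{nf}d\tau\ge e^{n(F_0(\tau_*)-\varepsilon)}$ with probability tending to one. On the event $\phi\le-c\theta^2$,

$$\mathbb E\Big[\int_{R<|\tau|\le\pi\sqrt N}e^{nf}\,d\tau\;\Big|\;\mathcal G\Big]\le Ce^{-cnR^2},$$

which is negligible in comparison when $R$ is large. Since $F_0$ is maximized only at $\pm\tau_*$, (22) shows that the part of $[-R,R]$ outside any neighborhood of these points is also negligible. The two points receive equal mass because $\nu_L$ is symmetric. □
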